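# Optimal Category Pricing with Segmented Store Traffic: Sharp Guarantees for Geometric-Series Prices

Claude

*Autonomous unpublished manuscript*

Fox, Postrel, and Semple (2009) proved that when prices multiply future store traffic by a single growth factor, the infinite-horizon pricing problem reduces to maximizing the sum of a geometric series. We extend their theorem to any finite number of customer segments that have fixed membership, face common prices, and respond through arbitrary nonnegative growth factors. Their restriction on traffic growth is imposed on each segment in a weakened form.

Let $\rho$ be the largest lifetime value attainable from one segment divided by the largest average lifetime value attainable with constant prices. When profit per visit is common to all segments, optimal profit is at most $1+\frac14\ln\rho$ times the geometric-series value. The coefficient $1/4$ is best possible, and the original theorem is the one-segment case, in which $\rho=1$. If the retailer may use $r$ constant-price phases, the worst-case ratio is asymptotic to $\ln\rho/(j^2r)$ as $(\ln\rho)/r\to\infty$, where $j=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$. When profits per visit are nonnegative but differ by segment, we find the exact worst-case ratio for constant prices in terms of the number of segments and the spread of their discounted lifetimes.

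*Key words:* dynamic programming; pricing; retailing; store traffic; customer heterogeneity; performance guarantees

## 1. Introduction

> There is only one valid definition of business purpose: to create a customer. (Drucker 1954, p. 37)

A store's prices determine what it earns from today's shoppers and how many of them return. Fox, Postrel, and Semple (2009), hereafter FPS, model this trade-off with a profit per visit $\pi(\mathbf p)$, a traffic growth factor $\phi(\mathbf p)$, and a discount factor $\gamma$. Their main result (their Proposition 1) assumes $\gamma\phi(\mathbf p)<1$ at all prices. It states that the optimal finite-horizon profits are bounded exactly when

$$\max_{\mathbf p}\frac{\pi(\mathbf p)}{1-\gamma\phi(\mathbf p)}$$

is finite. In that case they converge to this value, and its maximizers are the optimal long-run prices.

Prices also determine *which* shoppers return. If segments have different growth factors, the customer mix changes from period to period, and aggregate traffic growth is no longer a function of current prices alone. Constant prices can then be suboptimal. FPS propose splitting the traffic function by segment as a topic for future research. We do so, and determine how much of their theorem remains.

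Our contributions are four; the first three assume that profit per visit is common to all segments. First, we prove that the optimum exceeds the geometric-series value by a factor of at most $1+\frac14\ln\rho$, where $\rho\ge1$ measures heterogeneity in lifetime value. The bound holds for any number of segments and categories, uses no functional forms, and has the best possible coefficient. Second, we show that the worst-case factor for large $\rho$ is $j^{-2}\ln\rho+O(1)$, where $j^{-2}=0.1729\ldots$. Third, we measure the value of price changes: $r$ phases divide this leading term by exactly $r$, and a number of phases logarithmic in $\rho$ achieves any fixed accuracy. Fourth, we find the exact guarantee when nonnegative profits per visit also vary by segment.

Section 2 discusses earlier work. Section 3 presents the model and results, and §4 gives implications and open questions. Proofs and numerical examples are in the appendices.

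## 2. Literature Review

The FPS theorem belongs to a family of results on dynamic programs with linear value functions. Ning and Sobel (2019) and Li and Bertsekas (2025) give multidimensional versions. Linearity persists in our model if every segment can be charged its own prices, but it generally fails under common prices. Peng et al. (2026) establish Bellman optimality and convergence of algorithms under state- and action-dependent discounting. Their policies respond to the state, which here is the customer mix, so their theory does not measure the loss from holding prices constant.

In marketing, Fader and Hardie (2010) show how the sorting of heterogeneous customers distorts valuations based on a single retention rate. In stochastic control, Feinberg and Shwartz (1994) show that a mixture of discount factors can make stationary policies suboptimal.

The closest models concern churn in recommender systems. Ben-Porat et al. (2022) show that a fixed action is optimal with one user type and can be suboptimal with two. They solve the case of two types and two actions when users leave at the first failure. Keinan and Ben-Porat (2025) allow many types. Up to an additive constant, their objective is ours with constant profit per visit and finitely many prices. They prove that optimal policies are eventually constant when the retention probabilities are distinct. They also bound the optimum between the best fixed action and the value of knowing the user's type (their Lemma 5.1). In our notation, that argument gives the factor $\min\{\rho,k\}$ for $k$ segments. We know of no better general bound in earlier work. We reduce the dependence on $\rho$ from linear to logarithmic and identify the constants.

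Guarantees for simple prices are known in other settings. Besbes et al. (2022) study static prices for reusable resources. Bergemann et al. (2022) and Gallego and Berbeglia (2021) compare simple and personalized prices in static markets, the latter with logarithmic bounds. In those static markets, prices do not alter the future population of customers.

Several of our tools are classical. The first bound uses rearrangement and majorization (Hardy et al. 1952). The second adapts the Riccati method for Hardy-type inequalities (Beesack 1961). The constant $j^2$ is the first Dirichlet eigenvalue of the unit disk, and it also enters the improved Hardy inequality of Brezis and Vázquez (1997). Random sampling on a logarithmic scale, which we use to select phases, is a standard device in approximation algorithms.

## 3. Model

The retailer chooses a vector of category prices $\mathbf p$ from an arbitrary set $P\subseteq\mathbb R^m$. There are $k$ segments, with initial traffic shares $w_i>0$ that sum to one. All segments face the same prices, and until §3.5 every visit yields the same profit $\pi(\mathbf p)$. The discount factor is $\gamma\in(0,1)$. We number periods forward from zero.

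**Assumption 1.** *The set of profitable prices, $P_+=\{\mathbf p\in P:\pi(\mathbf p)>0\}$, is nonempty.*

**Assumption 2.** *Traffic from segment $i$ satisfies $T_{i,t+1}=\phi_i(\mathbf p_t)T_{i,t}$, where $\phi_i\ge0$.*

Write $a_i(\mathbf p)=\gamma\phi_i(\mathbf p)$. When $a_i(\mathbf p)<1$, the *lifetime value* of segment $i$ at the constant price $\mathbf p$ is

$$v_i(\mathbf p)=\frac{\pi(\mathbf p)}{1-a_i(\mathbf p)}.$$

**Assumption 3.** (a) *$a_i(\mathbf p)<1$ for all $i$ and all $\mathbf p\in P_+$.* (b) *If $\bar V=\max_i\sup_{P_+}v_i$ is finite, then $\pi(\mathbf p)+a_i(\mathbf p)\bar V\le\bar V$ for all $i$ and all $\mathbf p\in P\setminus P_+$.*

Both parts hold if each segment satisfies the FPS condition $\gamma\phi_i<1$ at every price. Unlike that condition, Assumption 3 allows a sufficiently costly promotion to grow traffic faster than profits are discounted. We require no continuity, concavity, or monotonicity.

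The optimal $n$-period profit per initial visit is

$$K_n=\sup_{\mathbf p_0,\dots,\mathbf p_{n-1}}\ \sum_{t=0}^{n-1}\pi(\mathbf p_t)\sum_i w_iS_{it},\qquad S_{it}=\prod_{s<t}a_i(\mathbf p_s).\tag{1}$$

The geometric-series problem is

$$V^*=\sup_{\mathbf p\in P_+}\ \sum_i w_i\frac{\pi(\mathbf p)}{1-\gamma\phi_i(\mathbf p)}.\tag{2}$$

**Definition.** When $V^*$ is finite, the *heterogeneity index* is $\rho=\bar V/V^*$.

The index is computed from static problems alone, and $1\le\rho\le1/\min_iw_i$.

We call an instance *regular* if it has one category with $P=\mathbb R$, a quadratic profit $\pi(p)=\kappa p(2-p)$ with $\kappa>0$, and smooth traffic factors with $\phi_i'<0$ and $0<\gamma\phi_i<1$. Each segment of a regular instance satisfies all three FPS assumptions. Our lower bounds in §§3.2–3.4 use only regular instances.

### 3.1. Dynamic Model with Segmented Traffic

We begin with the basic properties of Equation (1).

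**Lemma 1 (Monotonicity).** *Under Assumptions 1–3, $K_n$ is nondecreasing, and its limit $K^*$ is at least $V^*$. If $V^*$ is finite, the supremum in (1) may be restricted to profitable prices, and no segment yields more than $\bar V$ per initial visit. If $k=1$ and Assumptions 1 and 2 hold but Assumption 3 fails, then $K_n$ is unbounded.*

*Proof.* See Appendix 1.

Every finite path can be continued at a profitable price, so $K^*$ is the optimal infinite-horizon profit. The last statement of the lemma shows that Assumption 3 cannot be weakened in the one-segment model.

With several segments, exact optimality of a constant price is exceptional. Suppose that the functions are differentiable and that an interior price $\mathbf p\in P_+$, held forever, is optimal. Varying the price in period $t$ alone gives

$$\sum_iw_i\,a_i(\mathbf p)^t\,[1-a_i(\mathbf p)]\,\nabla v_i(\mathbf p)=\mathbf 0,\qquad t=0,1,\dots.$$

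If the numbers $a_i(\mathbf p)$ are distinct, the first $k$ equations form a nonsingular Vandermonde system. Hence $\nabla v_i(\mathbf p)=\mathbf 0$ for every $i$, so one price must satisfy every segment's own first-order condition. A general extension of the FPS theorem must therefore bound the gap between $K^*$ and $V^*$.

### 3.2. The Guarantee for Constant Prices

**Proposition 1 (Convergence of $K_n$ with Segments).** *Under Assumptions 1–3, the $K_n$ are bounded if and only if $V^*$ is finite. In that case they converge monotonically to $K^*$, and*

$$V^*\le K^*\le\Bigl(1+\tfrac14\ln\rho\Bigr)V^*.\tag{3}$$

*For every $\rho_0>1$ and $\varepsilon>0$, some regular two-segment instance with $\rho\le\rho_0$ has*

$$K^*/V^*\ge1+\tanh\bigl(\tfrac14\ln\rho_0\bigr)-\varepsilon.$$

*Hence the coefficient $1/4$ in (3) cannot be reduced.*

*Proof.* See Appendix 1.

With one segment, $\rho=1$ and (3) gives $K^*=V^*$. The identity $\pi+a_1V^*-V^*=(1-a_1)(v_1-V^*)$ then shows that, under the FPS assumptions, the Bellman equation and Equation (2) have the same maximizers. This recovers all of their Proposition 1.

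The proof tracks the profit earned from the most valuable fraction $q$ of initial visitors, for all $q$ at once. It exhibits one curve that bounds these profits on every price path.

The guarantee can be applied without estimating $\rho$ itself.

**Corollary.** *Suppose that Assumptions 1–3 hold and $V^*$ is finite.*

1. *If every initial share is at least $w$, then $K^*\le(1+\frac14\ln(1/w))V^*$, whatever the traffic functions.*
2. *Suppose prices are nonnegative and traffic has the ramp form used by FPS,*
$$\phi_i(\mathbf p)=U\min\{1,\max(1-\boldsymbol\beta_i^T\mathbf p,0)\},\qquad 0<\gamma U<1.$$
*If $\mathbf 0\le\boldsymbol\beta_i\le\lambda\boldsymbol\beta_l$ for all $i,l$, where $\lambda\ge1$, then $K^*\le(1+\frac14\ln\lambda)V^*$.*

*Proof.* The first part follows from $\rho\le1/w$. In the second, $1-a_i=1-\gamma U+\gamma U\min\{1,\boldsymbol\beta_i^T\mathbf p\}\le\lambda(1-a_l)$. Thus $v_l\le\lambda v_i$ on $P_+$, and averaging over $i$ gives $\rho\le\lambda$. □

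For example, if traffic sensitivities in the ramp model differ by a factor of at most two, constant prices earn more than 85% of the optimum.

### 3.3. Large Heterogeneity

The example behind the coefficient $1/4$ earns much of its profit in a single period. When one period's profit is small relative to lifetime value, or when $\rho$ is large, a smaller coefficient applies. Let $j$ be the first positive zero of $J_0$, and note that $K_1=\sup\pi\le V^*$.

**Proposition 2 (Exact Growth Rate).** *Under Assumptions 1–3 with $V^*$ finite,*

$$K^*\le\Bigl(1+\frac{\ln\rho}{j^2}\Bigr)V^*+\frac{K_1}{2}.\tag{4}$$

*For every $\rho_0\ge1$ and $\varepsilon>0$, some regular instance with $\rho\le\rho_0$ and $K_1\le\varepsilon V^*$ has*

$$K^*/V^*\ge\frac{\ln(2\rho_0)}{j^2}-\varepsilon.$$

*Proof.* See Appendix 1.

The worst-case ratio over instances with index at most $\rho$ therefore lies between $j^{-2}\ln\rho+0.11$ and $j^{-2}\ln\rho+1.5$. In particular, constant prices secure no fixed fraction of the optimum, even with one category, quadratic profit, and strictly decreasing traffic.

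### 3.4. Pricing in Phases

We next let the retailer change prices a limited number of times. A *phase* is a run of consecutive periods with the same profitable price vector. With at most $r$ phases, the best profit is a sum of truncated geometric series:

$$V_r=\sup\ \sum_iw_i\sum_{l=1}^r\Bigl[\prod_{s<l}a_i(\mathbf p_s)^{n_s}\Bigr]\,v_i(\mathbf p_l)\,\bigl[1-a_i(\mathbf p_l)^{n_l}\bigr].\tag{5}$$

The supremum is over prices $\mathbf p_l\in P_+$ and lengths $n_l\in\{0,1,\dots,\infty\}$. Thus $V^*=V_1\le V_r\le K^*$.

**Proposition 3 (Value of Price Changes).** *Consider instances that satisfy Assumptions 1–3 and have finite $V^*$.*

1. *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for every instance and every $r\ge1$,*
$$K^*\le\Bigl(C_\varepsilon+(1+\varepsilon)\frac{\ln\rho}{j^2r}\Bigr)V_r.$$
2. *For every $r\ge1$ and $\rho_0\ge1$, the supremum of $K^*/V_r$ over regular instances with $\rho\le\rho_0$ is at least $\ln(2\rho_0)/(j^2r)$.*
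3. *If $0<\varepsilon<1$ and $r\ge2\lceil\varepsilon^{-1}\ln(\rho/\varepsilon)\rceil$, then $V_r\ge(1-\varepsilon)^2K^*$.*

*Proof.* See Appendix 1.

By parts 1 and 2, the worst-case ratio is asymptotic to $\ln\rho/(j^2r)$ whenever $(\ln\rho)/r\to\infty$. By parts 2 and 3, the number of phases needed to guarantee a fixed fraction of the optimum, strictly between zero and one, is of exact order $\ln\rho$ as $\rho\to\infty$. The sufficient number of phases does not otherwise depend on the number of segments, the number of categories, or the discount factor.

### 3.5. Segment-Specific Profit per Visit

Finally, let segment $i$ yield its own profit $\pi_i(\mathbf p)$. Define $K_n$, $K^*$, and $V^*$ as before, with $\pi_i$ in segment $i$'s terms and with the supremum in (2) taken over $P$. Here we measure heterogeneity by the spread of the discounted lifetimes $1/(1-a_i)$.

**Proposition 4.** *Suppose that Assumption 2 holds and that $\pi_i(\mathbf p)\ge0$ and $0<1-a_i(\mathbf p)\le\lambda[1-a_l(\mathbf p)]$ for all $i,l,\mathbf p$. Then*

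$$V^*\le K^*\le\lambda\Bigl[1-\Bigl(1-\frac1\lambda\Bigr)^k\Bigr]V^*.\tag{6}$$

*For every $k\ge1$ and $\lambda\ge1$, the upper bound is attained by an instance with $k$ feasible prices and $V^*=1$.*

*Proof.* See Appendix 1.

With a common profit function, the same condition on lifetimes implies $\rho\le\lambda$, so the ratio is at most $1+\frac14\ln\lambda$. With segment-specific profits and many segments, it can approach $\lambda$. The logarithmic guarantee thus depends on segments differing in their traffic response only.

## 4. Conclusion, Limitations, and Future Research

The geometric-series rule of FPS is exact for one segment and deteriorates slowly as segments diverge in their traffic response. With a common profit per visit, a retailer can solve the static problems that define $V^*$ and $\bar V$ and obtain a bound on what any price path could add. If that bound is too large, logarithmically many price changes recover almost all of the difference.

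The analysis has limitations. Traffic is deterministic, customers do not move between segments, and competitors are not modeled. The traffic functions in our regular lower-bound instances are smooth and decreasing but need not be $s$-shaped, so particular parametric families may admit better guarantees. Proposition 3 shows that good phase policies exist; it does not give an efficient algorithm for solving (5).

For a common profit function, we have determined the slope of the worst-case ratio at $\rho=1$ and its leading term as $\rho\to\infty$. Its exact value at intermediate $\rho$ remains open, as does the exact number of phases needed for high accuracy.

## Appendix 1. Proofs of Propositions

### Proof of Lemma 1 (Monotonicity)

Appending a profitable period cannot reduce profit, so $K_n$ is nondecreasing. Constant paths give $K^*\ge V^*$.

Suppose $V^*$ is finite. Then $\bar V\le V^*/\min_iw_i<\infty$. Placing a profitable price before a path changes segment $i$'s value from $X$ to $(1-a_i)v_i+a_iX$. By induction, segment values on profitable paths lie in $[0,\bar V]$.

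Now take any finite path that contains an unprofitable price, and let $\mathbf p$ be the last one. The affine function $X\mapsto\pi(\mathbf p)+[a_i(\mathbf p)-1]X$ is nonpositive at $0$ and at $\bar V$, and hence between them. Deleting this period therefore lowers no segment's value. Repeating the deletion and then appending profitable periods proves the second statement.

Finally, let $k=1$. If Assumption 3(a) fails at $\mathbf p$, then $K_n\ge n\pi(\mathbf p)\to\infty$. If 3(a) holds and 3(b) fails at $\mathbf p$, then $a_1(\mathbf p)>1$, and the fixed point of $X\mapsto\pi(\mathbf p)+a_1(\mathbf p)X$ lies below $\bar V=V^*$. Some finite path has value above that fixed point. Repeatedly placing $\mathbf p$ before it sends its value to infinity. □

### Conventions for Propositions 1–3

In proving upper bounds, we scale profits so that $V^*=1$. By Lemma 1, it suffices to bound the profit of a finite profitable path $\mathbf p_0,\dots,\mathbf p_{n-1}$. Write $\pi_t$, $a_{it}$, and $v_{it}$ for the values at $\mathbf p_t$. Then

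$$0<\pi_t\le1,\qquad 0<v_{it}\le\rho,\qquad\sum_iw_iv_{it}\le1.\tag{7}$$

It will be useful to measure time by cumulative profit per visit. Period $t$ then occupies the interval $[u_t,u_{t+1})$, where $u_t=\sum_{s<t}\pi_s$.

The lower bounds use an elementary construction. Given $0<p'<p''<1$ and $b>1$, there is a smooth function $G:\mathbb R\to(0,b)$ such that

$$G'>0,\qquad G(p)\ge p(2-p)\ \text{ for all }p,\qquad G(p)=p(2-p)\ \text{ on }[p',p''].\tag{8}$$

To obtain it, continue this increasing arc of the parabola smoothly in both directions, staying above the parabola and approaching horizontal asymptotes inside $(0,b)$.

### Proof of Proposition 1 (Convergence of $K_n$ with Segments)

Lemma 1 gives the statements on boundedness and convergence, and the lower bound in (3).

*Upper bound.* Partition $(0,1)$ into intervals of lengths $w_i$, so that vectors indexed by segments become step functions. Write $X^\downarrow$ for the nonincreasing rearrangement of $X$. Define

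$$\omega(q)=\begin{cases}\rho,&0<q\le1/\rho,\\ 1/(4q),&1/\rho<q\le1.\end{cases}$$

We first show that the vector $v$ of lifetime values at any profitable price satisfies

$$\int_0^q\frac{\omega}{v^\downarrow}\ge q\qquad(0\le q\le1).\tag{9}$$

For $q\le1/\rho$, this follows from $v\le\rho$. For $q>1/\rho$, direct integration gives $\int_0^q\sqrt\omega=\sqrt q$. The Cauchy–Schwarz inequality and (7) then give

$$q\le\Bigl(\int_0^q\frac{\omega}{v^\downarrow}\Bigr)\Bigl(\int_0^qv^\downarrow\Bigr)\le\int_0^q\frac{\omega}{v^\downarrow}.$$

We now claim that the vector $X$ of segment values on any finite profitable path satisfies

$$\int_0^qX^\downarrow\le\int_0^q\omega\qquad(0\le q\le1).\tag{10}$$

This holds for the empty path. Suppose it holds for $X$, and place a profitable price before the path. The new value vector is $\pi+aX$, where $a=1-\pi/v\ge0$. For any set $E$ of measure $q$,

$$\int_EaX\le\int_0^qa^\downarrow X^\downarrow\le\int_0^qa^\downarrow\omega.$$

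The first step applies the rearrangement inequality $\int gh\le\int g^\downarrow h^\downarrow$, valid for nonnegative functions, to $a\mathbf 1_E$ and $X$. The second follows from (10), because $a^\downarrow\mathbf 1_{(0,q)}$ is a nonnegative combination of indicators of initial intervals. Since $a^\downarrow=1-\pi/v^\downarrow$, inequality (9) yields

$$\int_E(\pi+aX)\le\int_0^q\omega+\pi\Bigl(q-\int_0^q\frac{\omega}{v^\downarrow}\Bigr)\le\int_0^q\omega.$$

Maximizing over $E$ completes the induction. At $q=1$, (10) reads $\sum_iw_iX_i\le1+\frac14\ln\rho$, which proves (3).

*Sharpness.* Put $w_2=1/\rho_0$, $w_1=1-w_2$, and $\hat\pi=1/(1+\rho_0^{-1/2})$. Fix $\kappa\in(\hat\pi,1)$ and $\eta\in(0,\hat\pi)$, and let $\pi(p)=\kappa p(2-p)$. Choose $0<p'<p''<1$ with $\pi(p')=\eta$ and $\pi(p'')=\hat\pi$. Take $G$ from (8) with $b=1/\kappa$, so that $H=\kappa G$ has values in $(0,1)$. Define

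$$y_1=H^{1-\eta},\qquad y_2=\frac{1-w_1y_1}{w_2},\qquad 1-\gamma\phi_i=\frac{H}{y_i}.$$

We have $0<y_1<1<y_2<\rho_0$. Both functions $H/y_i$ take values in $(0,1)$ and have positive derivatives, so the instance is regular. Also $v_i=y_i\pi/H\le y_i$, with equality on $[p',p'']$. Therefore $V^*=1$ and $\rho\le\rho_0$.

Charging $p''$ once and $p'$ thereafter earns $\hat\pi+\sum_iw_ia_i(p'')y_i(p')$. As $\eta\to0$,

$$y_1(p')\to0,\qquad y_2(p')\to\rho_0,\qquad y_2(p'')\to\sqrt{\rho_0}.$$

The profit therefore tends to

$$\hat\pi+1-\frac{\hat\pi}{\sqrt{\rho_0}}=1+\frac{1-\rho_0^{-1/2}}{1+\rho_0^{-1/2}}=1+\tanh\bigl(\tfrac14\ln\rho_0\bigr).$$

Because $(\tanh x)/x\to1$ as $x\to0$, no coefficient below $1/4$ is valid in (3). □

### An Auxiliary Function

We use the following standard facts (Watson 1944). The functions $J_0(x)$ and $xJ_1(x)$ are even and entire, with $J_0(0)=1$, $J_1(0)=0$, $J_0'=-J_1$, and $(xJ_1)'=xJ_0$. All zeros of $J_0$ are real. The derivative identities imply that $J_1>0$ on $(0,j]$ and that $J_0$ is strictly decreasing on $[0,j]$. Define

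$$f(z)=\frac{2xJ_1(x)}{j^2J_0(x)}-z,\qquad x=j\sqrt z,\quad0\le z<1.$$

**Lemma 2.** *The function $f$ satisfies*

$$zf'(z)=\frac{j^2}{4}\,[z+f(z)]^2.\tag{11}$$

*It has an expansion $f(z)=\sum_{n\ge2}f_nz^n$ on $[0,1)$ with every $f_n>0$, and $f(z)\to\infty$ as $z\to1$. Moreover, $f'(z)$ is an increasing convex function of $\psi(z)=f(z)/z$.*

*Proof.* The derivative identities give $(xJ_1/J_0)'=x(1+J_1^2/J_0^2)$, so $f'(z)=(J_1(x)/J_0(x))^2$. This is equivalent to (11).

The function $f$ is analytic for $|z|<1$, with $f(0)=f'(0)=0$. Comparing coefficients in (11) gives $f_2=j^2/8$ and, by induction, $f_n>0$ for all $n\ge2$. Divergence at $1$ follows from $J_0(j)=0<J_1(j)$.

Finally, $\psi$ is strictly increasing, and

$$\frac{df'}{d\psi}=\frac{\sum_{n\ge1}(n+1)\,nf_{n+1}z^n}{\sum_{n\ge1}nf_{n+1}z^n}.$$

This is the mean of $n+1$ under weights proportional to $nf_{n+1}z^n$. It is positive, and its derivative with respect to $\ln z$ is a variance, hence nonnegative. □

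### Proof of Proposition 2 (Exact Growth Rate)

*Step 1: Passing to continuous time.* Let $v_i(u)=v_{it}$ on $[u_t,u_{t+1})$, and set

$$Z_i(u)=\exp\Bigl(-\int_0^u\frac{ds}{v_i(s)}\Bigr),\qquad N(u)=\sum_iw_iZ_i(u).$$

Put $h_{it}=1-a_{it}=\pi_t/v_{it}$. Since $e^{-h}\ge1-h$, we have $Z_i(u_t)\ge S_{it}$. Since $1-e^{-h}\ge h-h^2/2$,

$$\int_{u_t}^{u_{t+1}}Z_i=Z_i(u_t)\,v_{it}(1-e^{-h_{it}})\ge\pi_tS_{it}-\tfrac12\pi_tS_{it}h_{it}.$$

The sum $\sum_tS_{it}h_{it}$ telescopes and is at most one. The profit of the path is therefore at most $\int_0^{u_n}N+K_1/2$.

*Step 2: Bounding the integral.* For $u>0$, define $M(u)=\sum_iw_if(Z_i(u))$, which is positive and finite. Away from the points $u_t$, Equation (11), the Cauchy–Schwarz inequality, and (7) give

$$D:=-M'=\sum_iw_i\frac{Z_if'(Z_i)}{v_i}\ge\frac{j^2}{4}(N+M)^2.\tag{12}$$

The function $\psi$ increases from $0$ to $\infty$, so there is a unique $z_*\in(0,1)$ with $f(z_*)=z_*$. Define

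$$W(M)=\begin{cases}f^{-1}(\rho M),&0<M\le z_*/\rho,\\ z_*+j^{-2}\ln(\rho M/z_*),&z_*/\rho\le M\le z_*,\\ f^{-1}(M)+j^{-2}\ln\rho,&M\ge z_*.\end{cases}$$

Because $f'(z_*)=j^2z_*$, the function $W$ is continuously differentiable. Its values lie between $0$ and $1+j^{-2}\ln\rho$. We show that $N/D\le W'(M)$, using the fact that $N/(N+M)^2$ increases in $N$ for $N\le M$ and decreases for $N\ge M$.

(i) Suppose $M\ge z_*$, and let $s=f^{-1}(M)$. Jensen's inequality gives $N\le s$, and $s\ge z_*$ gives $s\le M$. By (12) and (11),

$$\frac ND\le\frac{4s}{j^2[s+f(s)]^2}=\frac1{f'(s)}=W'(M).$$

(ii) Suppose $z_*/\rho\le M\le z_*$. Since $(N+M)^2\ge4NM$, we have $N/D\le1/(j^2M)=W'(M)$.

(iii) Suppose $M\le z_*/\rho$, and let $s=f^{-1}(\rho M)$. Then $M\le s/\rho$ and $W'(M)=\rho/f'(s)$. If $N\ge s/\rho$, then

$$\frac ND\le\frac{4s/\rho}{j^2[s/\rho+f(s)/\rho]^2}=\frac{\rho}{f'(s)}.$$

If $N<s/\rho$, consider the probability weights $w_iZ_i/N$. Under them, $\psi(Z_i)$ has mean $M/N>\psi(s)$. By Lemma 2 and Jensen's inequality, $f'(Z_i)$ has mean at least $f'(s)$. Since $v_i\le\rho$, the expression for $D$ in (12) gives $D\ge Nf'(s)/\rho$.

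In every case $N\le-\frac{d}{du}W(M(u))$. Integrating over $[\epsilon,u_n]$ and letting $\epsilon\to0$ gives $\int_0^{u_n}N\le1+j^{-2}\ln\rho$. Together with Step 1, this proves (4).

*Step 3: A continuum example.* Let $I=\int_0^jxJ_0(x)^2\,dx$ and $A=1/(2I)$. Define a continuous function $B\ge0$ on $[0,\infty)$ by

$$B(J_0(x)^2)=xJ_0(x)J_1(x)\quad(0\le x\le j),\qquad B(y)=0\quad(y\ge1).$$

The identity $(xJ_0J_1)'=x(J_0^2-J_1^2)$ shows that $B\le I$ and $\int_0^jxJ_1^2\,dx=I$.

Give types $\tau\in[A,2A\rho_0]$ the density $A/\tau^2$, whose total mass is less than one. Set $v(\tau,u)=\tau B(u/\tau)$. Then $v\le\rho_0$, and for every $u\ge0$,

$$\int v(\tau,u)\frac{A}{\tau^2}\,d\tau\le A\int_0^1\frac{B(y)}y\,dy=2A\int_0^jxJ_1^2\,dx=1.$$

For $0\le u<\tau$, write $u=\tau J_0(x)^2$. Differentiation gives $-\frac{d}{du}\ln(x^2/j^2)=1/v(\tau,u)$ for $u>0$, and $x=j$ at $u=0$. Hence

$$\exp\Bigl(-\int_0^u\frac{ds}{v(\tau,s)}\Bigr)=\frac{x^2}{j^2}.$$

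By parts, the integral of this function over $0\le u<\tau$ is $2\tau I/j^2$. Integrating over types gives $j^{-2}\ln(2\rho_0)$.

*Step 4: Finitely many segments.* Fix $\eta>0$. Divide $[A,2A\rho_0]\times[0,2A\rho_0]$ into a finite grid on whose cells $v$ varies by at most $\eta$. On each cell, replace $v$ by its maximum plus $\eta$. Treat each type interval as a segment, and put the unassigned mass in one more segment with constant value $\eta$. These changes only increase the exponentials in Step 3. Now divide all values and durations by $1+2\eta$.

We obtain shares $w_i$, durations $d_1,\dots,d_L$, and positive vectors $y^1,\dots,y^L$. They satisfy $y_i^l\le\rho_0$, $\sum_iw_iy_i^l\le1$, and

$$\sum_iw_i\sum_{l=1}^L\exp\Bigl(-\sum_{s<l}\frac{d_s}{y_i^s}\Bigr)\,y_i^l\,\bigl(1-e^{-d_l/y_i^l}\bigr)\ge\frac{\ln(2\rho_0)}{j^2(1+2\eta)}.\tag{13}$$

*Step 5: A regular instance.* Let $y^0=(1,\dots,1)$. Choose a smooth curve $y:\mathbb R\to\operatorname{conv}\{y^0,\dots,y^L\}$ with $y(l)=y^l$ that is constant on $(-\infty,0]$ and on $[L,\infty)$. Choose $\delta>0$ so that $\delta\,|(\ln y_i)'|<1$ everywhere, for all $i$. Define prices $0<p_0<\dots<p_L=1/2$ by

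$$p_l(2-p_l)=\tfrac34e^{(l-L)/\delta}.$$

Take $G$ from (8) with $[p',p'']=[p_0,p_L]$ and $b=2$, and set

$$\chi(p)=L+\delta\ln\frac{4G(p)}3,\qquad\pi(p)=\kappa p(2-p),\qquad1-\gamma\phi_i(p)=\frac{\kappa G(p)}{y_i(\chi(p))}.$$

The last expression has logarithmic derivative $(G'/G)[1-\delta(\ln y_i)'(\chi)]>0$. It lies in $(0,1)$ for small $\kappa$, so the instance is then regular. We have $v_i(p)\le y_i(\chi(p))$ everywhere and $v_i(p_l)=y_i^l$. Thus $V^*=1$, $\rho\le\rho_0$, and $K_1=\kappa$.

For $l=1,\dots,L$ in turn, charge $p_l$ for $\lfloor d_l/\pi(p_l)\rfloor$ periods. As $\kappa\to0$, the factor by which this phase multiplies segment $i$'s discounted traffic tends to $e^{-d_l/y_i^l}$. The profit therefore tends to the left side of (13). Taking $\eta$ and then $\kappa$ small completes the proof. □

### Proof of Proposition 3 (Value of Price Changes)

*Part 1.* We bound the profit of a path by an integral, and then earn a share of that integral with $r$ prices sampled from the path.

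*Step 1: A bounded version of $f$.* Fix $\theta\in(0,1)$ and put $C=f(\theta)/\theta$. Fix $\eta\in(0,1/4]$ with $\eta C<1$. For $0<z\le1$, let $y=z^{1-\eta}$ and $F(z)=f(\theta y)/\theta$. By Lemma 2,

$$F(z)\le Cy^2\le Cz^{3/2},\qquad zF'(z)=\frac{j^2\theta(1-\eta)}4\,[y+F(z)]^2.$$

Since $\sqrt z\ln(1/z)\le1$,

$$(1-z^{\eta/2})F\le\tfrac\eta2\ln(1/z)\,Cz^{3/2}\le\eta Cz.$$

Also $z^{\eta/2}y\ge z$. Hence $z^{\eta/2}(y+F)\ge(1-\eta C)(z+F)$, and so

$$[z+F(z)]^2\le4c\,z^{1+\eta}F'(z),\qquad c=\frac1{j^2\theta(1-\eta)(1-\eta C)^2}.\tag{14}$$

*Step 2: Bounding the path.* Fix $\Lambda>0$, and put

$$\sigma=\frac{1+C}{c},\qquad\delta=\max\Bigl\{\frac{\Lambda+1}{\eta},\ \frac{(1+\eta)\ln\rho}{r}\Bigr\},\qquad\bar u=e^{r\delta}\ge\rho^{1+\eta}.$$

Extend the path, if necessary, by repeating a profitable price until $u_n\ge\bar u$. On $[u_t,u_{t+1})$ define

$$g_i(u)=-\frac{\ln a_{it}}{\pi_t},\qquad Y_i(u)=\exp\Bigl(-\int_0^ug_i\Bigr),\qquad\mu_i(u)=\min\Bigl\{\frac1{g_i(u)},\sigma u\Bigr\}.$$

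If $a_{it}=0$, then $g_i=\infty$ and $\mu_i=0$. In all cases $g_i\ge1/v_{it}\ge1/\rho$, so $S_{i,t+1}\le Y_i(u)\le e^{-u/\rho}$ during period $t$. Using $\pi_t\le1$ and telescoping,

$$\sum_t\pi_tS_{it}\le1+\int_0^{u_n}Y_i\le2+\rho e^{-\rho^\eta}+\int_1^{\bar u}Y_i.\tag{15}$$

Before the first period in which $a_{it}=0$, we have, almost everywhere,

$$Y_i+[uF(Y_i)]'=Y_i+F(Y_i)-ug_iY_iF'(Y_i)\le c\,Y_i^\eta\,\frac{\mu_i}u.$$

Indeed, (14) and the arithmetic–geometric mean inequality bound the middle expression by $cY_i^\eta/(ug_i)$. Dropping its negative term bounds it by $(1+C)Y_i\le c\sigma Y_i^\eta$. After the start of a period with $a_{it}=0$, the function $Y_i$ vanishes. Integration therefore gives

$$\int_1^{\bar u}Y_i\le C+c\int_1^{\bar u}Y_i^\eta\mu_i\,\frac{du}u.\tag{16}$$

*Step 3: Sampling the phases.* Draw independent points $\xi_1,\dots,\xi_r$, where $\xi_l$ has density $1/(\delta u)$ on $[e^{(l-1)\delta},e^{l\delta})$. If $\xi_l$ falls in period $t$, let phase $l$ charge $\mathbf p_t$ for $n_l=\lceil\Lambda\xi_l/\pi_t\rceil$ periods. Because $\pi_t\le1\le\xi_l$,

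$$\Lambda\xi_l\le n_l\pi_t\le(\Lambda+1)\xi_l.$$

Per unit of discounted traffic entering from segment $i$, this phase earns

$$v_{it}(1-a_{it}^{n_l})\ge\frac{1-e^{-\Lambda\xi_lg_i(\xi_l)}}{g_i(\xi_l)}\ge(1-e^{-\Lambda/\sigma})\,\mu_i(\xi_l).$$

The last step uses the fact that $x(1-e^{-\Lambda\xi_l/x})$ increases in $x>0$. It is trivial when $g_i=\infty$.

The phase multiplies discounted traffic by at least $\exp[-(\Lambda+1)\xi_lg_i(\xi_l)]$. By independence and Jensen's inequality, the expected discounted traffic entering phase $l$, given $\xi_l$ and per initial visit of segment $i$, is at least

$$\exp\Bigl(-\frac{\Lambda+1}{\delta}\int_1^{e^{(l-1)\delta}}g_i\Bigr)\ge Y_i(\xi_l)^\eta.$$

If the integral is infinite, both sides are zero. Every realized policy earns at most $V_r$, so

$$V_r\ge\frac{1-e^{-\Lambda/\sigma}}{\delta}\sum_iw_i\int_1^{\bar u}Y_i^\eta\mu_i\,\frac{du}u.$$

Combining this with (15) and (16), and taking the supremum over paths, gives

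$$K^*\le2+C+\sup_{x\ge1}xe^{-x^\eta}+\frac{c\,\delta}{1-e^{-\Lambda/\sigma}}\,V_r.$$

Choose $\theta$ close to one, then $\eta$ small, and then $\Lambda$ large, so that

$$\frac{c(1+\eta)}{1-e^{-\Lambda/\sigma}}\le\frac{1+\varepsilon}{j^2}.$$

These choices depend only on $\varepsilon$. Part 1 follows because $V_r\ge1$ and $\delta\le(\Lambda+1)/\eta+(1+\eta)(\ln\rho)/r$.

*Part 2.* Each phase in (5) contributes at most $V^*$, so $V_r\le rV^*$. Now apply the lower bound of Proposition 2.

*Part 3.* Let $N_t=\sum_iw_iS_{it}$ and $b=\lceil\varepsilon^{-1}\ln(\rho/\varepsilon)\rceil$. Divide the path into consecutive windows. A window that starts at $t$ ends at the last period $t'\le n-1$ with $N_{t'}\ge(1-\varepsilon)N_t$. If any periods remain after $b$ windows, they begin with discounted traffic at most $(1-\varepsilon)^b\le\varepsilon/\rho$. By Lemma 1, they earn at most $\varepsilon V^*$.

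Replace each of the first $b$ windows by at most two phases, using independent draws. Let $d=\sum_{s=t}^{t'-1}\pi_s$. If $d>0$, choose $s\in\{t,\dots,t'-1\}$ with probability $\pi_s/d$, and put $x=d/\pi_s$. Charge $\mathbf p_s$ for $\nu$ periods, where $\nu\in\{\lfloor x\rfloor,\lfloor x\rfloor+1\}$ has mean $x$. Then charge $\mathbf p_{t'}$ for one period. If $d=0$, use only this last phase.

Given $s$, the first phase has expected discounted traffic factor $\mathbb E\,a_{is}^\nu\ge a_{is}^x$. Its expected profit per unit of entering traffic is at least $\pi_sx\,a_{is}^{\lfloor x\rfloor}\ge d\,a_{is}^x$. The weighted arithmetic–geometric mean inequality gives

$$\sum_{s=t}^{t'-1}\frac{\pi_s}d\,a_{is}^{d/\pi_s}\ge\prod_{s=t}^{t'-1}a_{is}.$$

By induction, each segment enters each replaced window with expected discounted traffic at least $S_{it}$. The window's expected profit is therefore at least

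$$(d+\pi_{t'})N_{t'}\ge(1-\varepsilon)\sum_{s=t}^{t'}\pi_sN_s.$$

Summing over windows and taking the supremum over paths gives $V_{2b}\ge(1-\varepsilon)(K^*-\varepsilon V^*)\ge(1-\varepsilon)^2K^*$. □

### Proof of Proposition 4

Constant paths give $K^*\ge V^*$. The upper bound is immediate if $V^*$ is zero or infinite, so scale to $V^*=1$. Put $\theta=1-1/\lambda$, $C_0=0$, and $C_l=1+\theta C_{l-1}$. Then $C_l=\lambda(1-\theta^l)$ for $l\ge1$.

Let $X_i$ be the contribution of segment $i$ to the profit of a finite path, including the weight $w_i$. We show by induction on path length that $\sum_{i\in E}X_i\le C_{|E|}$ for every set $E$ of segments. This is clear for the empty path.

Place a price $\mathbf p$ before the path. Write $h_i=1-a_i(\mathbf p)$ and $x_i=w_i\pi_i(\mathbf p)/h_i$, so that $x_i\ge0$ and $\sum_ix_i\le1$. The new contributions are $h_ix_i+(1-h_i)X_i$. For nonempty $E$, let $h=\max_{i\in E}h_i\le1$ be attained at $i_0$. Since $h_i\ge h/\lambda$,

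$$\begin{aligned}\sum_{i\in E}[h_ix_i+(1-h_i)X_i]&\le h+(1-h)\sum_{i\in E}X_i+h\theta\sum_{i\in E\setminus\{i_0\}}X_i\\&\le(1-h)C_{|E|}+h(1+\theta C_{|E|-1})=C_{|E|}.\end{aligned}$$

Taking $E$ to contain all segments proves (6).

For equality, let $P=\{1,\dots,k\}$ and $w_i=1/k$. At price $l$, let segment $l$ yield profit $k$ and all other segments yield zero. Set $a_i(l)=0$ for $i\le l$ and $a_i(l)=\theta$ for $i>l$. The hypotheses hold, and every constant price earns $1$. The path $1,2,\dots,k$ earns $1+\theta+\dots+\theta^{k-1}=C_k$. □

## Appendix 2. Numerical Examples

**Example 1.** One price change can nearly attain the bound (3). Take two segments of equal size and two feasible prices.

| Price | $\pi$ | $\gamma\phi_1$ | $\gamma\phi_2$ | $v_1$ | $v_2$ |
|---|---|---|---|---|---|
| High | 0.60 | 0 | 4/7 | 0.60 | 1.40 |
| Low | 0.02 | 0 | 98/99 | 0.02 | 1.98 |

Either constant price earns $V^*=1$, and $\rho=1.98$. Charging the high price once and the low price thereafter earns $0.6+\frac12\cdot\frac47\cdot1.98\approx1.1657$. By Proposition 1, no path earns more than $1.1708$.

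**Example 2.** Propositions 1 and 2 give the following bounds, to four decimals, on the worst-case value of $K^*/V^*$ over common-profit instances with index at most $\rho$.

| $\rho$ | 1.5 | 2 | 4 | 10 | $10^6$ |
|---|---|---|---|---|---|
| Lower bound | 1.1010 | 1.1716 | 1.3333 | 1.5195 | 2.5088 |
| Upper bound | 1.1014 | 1.1733 | 1.3466 | 1.5756 | 3.8889 |
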